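# Sparse Linear Contextual Bandits with Knapsacks under Bounded Ledger Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear contextual bandits with knapsacks when individual reports may be arbitrary, but every recorded running total stays within $\Gamma$ of the true total. This condition controls budget violation while allowing total absolute corruption of order $T$. For fixed sparsity, dimension $d$ and $\Gamma\ge1$, we prove that the minimax regret is, up to logarithmic factors,
$$\min\Big\{\sqrt{dT}+\min\{d\Gamma,\ (d\Gamma^2T)^{1/3}\},\ \ \Gamma^{1/2}T^{3/4},\ \ T\Big\}.$$
For $\Gamma\le(dT/s)^{1/4}$ we also obtain the sharp dependence on the sparsity $s$. In particular, one unit of ledger error raises the long-horizon rate from $\sqrt{sT}$ to $\sqrt{sdT}$. When $\Gamma$ is unknown and the sparsity is fixed, we determine the whole tradeoff between clean and corrupted regret. One algorithm, which is not polynomial-time, attains every upper bound without design or coverage conditions. The lower bounds use two actions, one resource and exact rewards.

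## 1. Introduction

In contextual bandits with knapsacks (CBwK), a learner spends limited resources on actions whose rewards and costs it must estimate. Wang, Li, Zong, Ma and Jiang (2026) study the sparse linear model when both kinds of feedback are corrupted. They distinguish recorded from clean resource use, and bound both regret and clean budget violation through the sum of the absolute reporting errors.

These two guarantees use that sum differently. Budget violation depends only on the *net* error in the account, which can be far smaller. For example, a billing system that rounds its running total down to an integer may misstate every charge, yet its ledger is never off by a full unit. Late posting and reattribution of charges behave similarly. A regret bound based on absolute corruption is vacuous for such systems.

We therefore ask what regret is possible when only the ledger is known to be accurate. The answer is governed by one function,
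$$\Psi_\Gamma(\epsilon):=\min\left\{\frac{\Gamma^2}{\epsilon^3},\ \ \frac d\epsilon+\Gamma\sqrt{d\min\{d,1/\epsilon\}}\right\}.\tag{1}$$
For fixed sparsity, and up to logarithms and the usual $\sqrt T$ term, this is the regret a learner must accept on *clean* data to limit its further loss to $\epsilon$ per round under ledger error $\Gamma$. Balancing it against $\epsilon T$ gives Table 1.

**Table 1.** Minimax regret for fixed sparsity and known $\Gamma\ge1$, up to logarithms.

| Region | Regret | Measurement routine |
|---|---|---|
| $d\le\min\{T,\Gamma\sqrt T\}$ and $\Gamma\le\max\{\sqrt{T/d},(dT)^{1/4}\}$ | $\sqrt{dT}$ | Coherent probing |
| $\sqrt{T/d}\le\Gamma\le T/d^2$ | $d\Gamma$ | Coherent probing |
| $\max\{T/d^2,(dT)^{1/4}\}\le\Gamma\le T/\sqrt d$ | $(d\Gamma^2T)^{1/3}$ | Coherent probing |
| $d\ge\Gamma\sqrt T$ and $\Gamma\le\sqrt T$ | $\Gamma^{1/2}T^{3/4}$ | Independent sampling |
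| $\Gamma\ge\max\{\sqrt T,T/\sqrt d\}$ | $T$ | None |

### 1.1 Main Contributions

**1. Measurement that preserves average resource use.** We split a near-optimal randomized policy into blocks whose totals reveal estimation errors. The time average of the block policies is exactly the original policy. This *coherent probing* gives the three dimension-dependent rates.

**2. Matching lower bounds.** One attack reports the mean consumption of the learner's current policy and releases the remainder slowly. A second hides one feature of a rare class of contexts. Together they show that every term in (1) is necessary.

**3. The price of an unknown error level.** One tuning parameter traces the optimal tradeoff, simultaneously for all $\Gamma\ge1$. Adaptation has a polynomial cost. At $\Gamma=1$, any learner with clean regret $\widetilde O(\sqrt T)$ suffers $\widetilde\Omega(\min\{d\sqrt T,T^{5/6}\})$.

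**Relation to closest work.** For absolute corruption at most $C$, Wang et al. (2026) obtain $\widetilde O(T^{2/3}+CT^{1/3})$ under a population design condition and $\widetilde O(\sqrt T+C)$ under an on-policy condition. We keep their interaction and benchmark, weaken the corruption hypothesis, and drop the design conditions. Their bounds can be smaller when $C$ itself is small.

### 1.2 Related Work

**Knapsacks and sparse bandits.** Linear and sparse CBwK with clean feedback are studied by Agrawal and Devanur (2016) and Ma et al. (2023). Our outer loop combines policy elimination (Dudík et al., 2011; Badanidiyuru et al., 2014) with the penalized objective of Agrawal et al. (2016). Hanna et al. (2023) view a policy's mean feature vector as a linear-bandit arm and obtain $\widetilde O(\sqrt{sdT})$ with clean feedback. Under ledger error, we show that this rate can be unavoidable even with two actions.

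**Corruption-robust bandits.** This literature charges absolute errors (Lykouris et al., 2018). For linear rewards, Bogunovic et al. (2021) prove an $\Omega(dC)$ lower bound and an obstruction to adapting to unknown $C$, and He et al. (2022) attain $\widetilde O(d\sqrt T+dC)$. Our second attack builds on the familiar idea of masking a direction until the corruption allowance runs out.

**Anonymous feedback.** Bounded anonymous delays produce bounded ledger error. Their cost is additive for stochastic bandits without contexts (Pike-Burke et al., 2018; Garg and Akash, 2019). For adversarial losses, Wan et al. (2022) use an adaptive backlog to force regret $\widetilde\Omega(T^{2/3})$. Qin et al. (2023) treat contextual rewards passed through a fixed filter.

**Tools.** Regression on block sums is standard for aggregate responses (Javanmard et al., 2024), and its quarter-power rate parallels pre-averaging in volatility estimation (Jacod et al., 2009). We also use volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) and the adaptive-sensing argument of Arias-Castro et al. (2013). We prove the versions needed here.

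## 2. Model, Ledger Error, and Benchmark

### 2.1 Interaction and Feedback

There are $T\ge3$ rounds, $m$ resources with budgets $1\le B_i\le T$, and $K$ actions. An additional null action has zero outcomes and zero reports. Put $K_0=K+1$. Channel $i=0$ is reward, and channels $1,\dots,m$ are consumptions.

**Assumption 1 (Sparse linear model).**

1. Given the full history, the context $x_t\in\mathbb R^d$ has an unknown fixed law $\mathcal D$, and $\|x_t\|_2\le1$.
2. The clean outcome $y^{\rm cl}_{t,i}(a)$ lies in $[0,1]$. Given the history and $x_t$, its mean is $f_i^\star(x_t,a)=\langle\theta^\star_{i,a},x_t\rangle$.
3. For known $s$ and $R\ge1$, $\|\theta^\star_{i,a}\|_0\le s$ and $\|\theta^\star_{i,a}\|_2\le R$.

The adversary knows the algorithm. After seeing the history, the context and the clean outcomes, it fixes reports $y_{t,i}(a)\in[0,1]$ for all actions. The learner sees $x_t$, draws $a_t$ with fresh randomness, and observes the reports for $a_t$.

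**Definition 1 (Ledger error).** An instance has *level* $\Gamma$ if, on every realization,
$$\Big|\sum_{\tau\le t}\big(y_{\tau,i}(a_\tau)-y^{\rm cl}_{\tau,i}(a_\tau)\big)\Big|\le\Gamma\qquad\text{for all }t\text{ and }i.$$
Instances of level zero are *clean*.

### 2.2 Benchmark and Feasibility

A policy is a probability kernel $\pi(a\mid x)$. For any kernel $\nu$, possibly signed, write $f(\nu)=\mathbb E_{x\sim\mathcal D}\sum_a\nu(a\mid x)f(x,a)$. The benchmark and regret are
$$V=\max\{Tf_0^\star(\pi):Tf_i^\star(\pi)\le B_i\text{ for }i\ge1\},\qquad \operatorname{Reg}(T)=V-\mathbb E\sum_tf_0^\star(x_t,a_t).$$

A learner is *admissible* if its recorded consumption never exceeds the budgets. We use the safety rule of Wang et al.: switch permanently to the null action once some recorded total exceeds $B_i-1$. Since reports are at most one, this rule ensures admissibility and cannot intervene in rounds $t\le B_{\min}:=\min_iB_i$. By Definition 1, clean consumption is then at most $B_i+\Gamma$.

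Set $Z=T/B_{\min}$ and $h=1+Z$. The symbol $\lesssim$ hides factors polynomial in $K,m,Z$ and $\log(dRT)$. From here on, $c$ and $C$ denote universal constants.

## 3. Estimation from Running Totals

### 3.1 Finite Classes and the Estimator Interface

Let $\mathcal C$ contain the functions $f(x,a)=\operatorname{clip}(\langle\theta_a,x\rangle,0,1)$, with $f(x,\mathrm{null})=0$. Each $\theta_a$ ranges over a $1/T$-net of the $s$-sparse vectors of norm at most $R$. Then $\log|\mathcal C|\le Ks\log(3dRT)$. Let $f_i^\circ\in\mathcal C$ use the net points nearest to $\theta^\star_{i,a}$, so that it is within $1/T$ of $f_i^\star$.

Let $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le1\}$. Let $\Pi$ contain a greedy policy for each score $f_0-Z\sum_i\lambda_if_i$, with $f_i\in\mathcal C$ and $\lambda$ in a $1/T$-net of $\Lambda$ in $\ell_1$. Write $\mathcal P$ for the set of mixtures over $\Pi$, and put
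$$H=\big\lceil\log\big((m+1)|\mathcal C||\Pi|T^4\big)\big\rceil\lesssim s.$$

Fix a channel $i$ and a block $I$ of consecutive rounds. With $e=f-f_i^\circ$,
$$\operatorname{Res}_I(f):=\sum_{t\in I}\big(y_{t,i}(a_t)-f(x_t,a_t)\big)=-\sum_{t\in I}e(x_t,a_t)+\zeta_I+c_I.\tag{2}$$
Here $\zeta_I$ is the sum of the clean noises, and $|c_I|\le2\Gamma+|I|/T$.

Both routines below receive a nonempty closed convex set $\mathcal Q\subseteq\mathcal P$ and use integers $J,L$. They first play a member of $\mathcal Q$ for $n=JL$ rounds to collect contexts. We write $f^{\rm emp}(\pi)$ for $f(\pi)$ computed under the empirical law of these contexts. Each routine returns fits $\widehat f_i$, with error
$$\operatorname{Err}:=\max_{i,\ \pi\in\mathcal Q}\big|\widehat f_i^{\rm emp}(\pi)-f_i^\star(\pi)\big|.$$
Both propositions assume that the routine ends by round $B_{\min}$. Their proofs are in Appendix A.

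### 3.2 Independent Sampling

Choose $\bar\pi\in\mathcal Q$ to maximize $\sum\log\pi(a\mid x_t)$. The sum runs over the pairs $(t,a)$, with $x_t$ sampled, to which some member of $\mathcal Q$ gives positive probability. Play $\bar\pi$ for $J$ blocks of length $L$. In each channel, minimize the sum of squared block residuals over $\mathcal C$.

**Proposition 1 (Independent sampling).** With probability $1-O(T^{-4})$,
$$\operatorname{Err}\lesssim\sqrt{H/J}+\Gamma/\sqrt L.$$

### 3.3 Coherent Probing

A prediction error with mean zero moves a block total on the scale $\sqrt L$. Keeping one random perturbation of the policy fixed throughout the block moves it on the scale $L$. Rare actions leave little room for such perturbations, so we play them in bursts and compensate afterward.

For an accuracy $\epsilon\in(0,1]$, set
$$M=2Kd,\qquad W=\min\{5M,\,6K_0/\epsilon\},\qquad l_*=\lceil\log_4W\rceil,$$
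$$J=192H,\qquad A=4\sqrt{\log(K_0T)},\qquad\eta=1/(24AK_0^2).$$
The length $L$ is a multiple of $4^{l_*}$.

**Design.** Let $\phi(\pi)=n^{-1}\sum_t(\pi(a\mid x_t)x_t)_{a\in[K]}\in\mathbb R^{Kd}$. Choose $\pi_1,\dots,\pi_M\in\mathcal Q$ to maximize $\det\sum_q\phi(\pi_q)\phi(\pi_q)^\top$ on the span of $\phi(\mathcal Q)$. Define, pointwise in $(x,a)$,
$$\bar\pi=\frac{1-\epsilon/2}{M}\sum_q\pi_q+\frac{\epsilon}{2K_0},\qquad \sigma^2=\frac1M\sum_q(\pi_q-\bar\pi)^2.$$
The *layer* of $(x,a)$ is the least integer $l\ge0$ with $\sigma\le2^l\bar\pi$. Let $\mathbf 1_l$ be the indicator of layer $l$.

**Probes.** Let $a_0(x)$ maximize $\bar\pi(\cdot\mid x)$. For a function $z(x,a)$, let $[z]$ be the signed kernel that equals $z$ off $a_0(x)$ and sums to zero over actions. Draw independent uniform vectors $g_1,\dots,g_J\in\{\pm1\}^M$ and put
$$z_{l,j}=\mathbf 1_l\cdot\operatorname{clip}\Big(M^{-1/2}\sum_qg_{j,q}(\pi_q-\bar\pi),\,-A\sigma,\,A\sigma\Big),$$
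$$\pi^\pm_{l,j}=\bar\pi+\eta\big[A4^l\bar\pi\mathbf 1_l\pm2^lz_{l,j}\big],\qquad \pi^{\rm c}_l=\bar\pi-\eta\big[A\bar\pi\mathbf 1_l\big].$$

**Schedule.** For each $j\le J$, first play $\bar\pi$ for $L$ rounds. Then, for each $0\le l\le l_*$, play $\pi^+_{l,j}$ and $\pi^-_{l,j}$ for $4^{-l}L$ rounds each, followed by $\pi_l^{\rm c}$ for $2L$ rounds.

**Fit.** Let $Y_{-1,j}(f)$ be the residual of the $j$th $\bar\pi$ block divided by $L$. For $l\ge0$, use the residuals of the two probe blocks:
$$Y_{l,j}(f)=\frac{2^l}{2\eta L}\big(\operatorname{Res}^+_{l,j}(f)-\operatorname{Res}^-_{l,j}(f)\big).$$
Minimize $\sum_{l,j}Y_{l,j}(f)^2$ over those $f\in\mathcal C$ whose unclipped predictions on the sampled contexts lie in $[-1/T,1+1/T]$. The function $f_i^\circ$ meets this restriction almost surely.

**Proposition 2 (Coherent probing).** Every scheduled kernel is a policy, and the time average of the schedule is exactly $\bar\pi$. The routine takes $\lesssim sL$ rounds. With probability $1-O(T^{-4})$,
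$$\operatorname{Err}\lesssim\sqrt{\frac dL}+\frac{\Gamma\sqrt{d\min\{d,1/\epsilon\}}}{L}.$$

## 4. Robust Allocation by Nested Elimination

### 4.1 Algorithm and Inputs

We compare policies through the penalized value
$$\Phi(\pi)=\frac1h\Big(f_0^\star(\pi)-Z\max_{i\ge1}\big(f_i^\star(\pi)-B_i/T\big)_+\Big).$$
It is concave, and its range has length at most one. Let $\widehat\Phi$ use $\widehat f_i^{\rm emp}$ in place of $f_i^\star$, so that $|\widehat\Phi-\Phi|\le\operatorname{Err}$ on $\mathcal Q$.

The algorithm takes a tuning parameter $\rho$ and does not take $\Gamma$. It uses $\kappa=C(K_0(m+1)h\log(3dRT))^C$ for a sufficiently large $C$.

**Algorithm 1 (Nested elimination).** Start with $\mathcal P_0=\mathcal P$. For $k=0,1,\dots$, set $\epsilon_k=2^{-k}$ and proceed as follows.

1. If $\epsilon_k\ge d/\rho$, select coherent probing with accuracy $\epsilon_k$ and the least permitted $L\ge\kappa\rho/\epsilon_k$. Otherwise select independent sampling with $J=\lceil\kappa H/\epsilon_k^2\rceil$ and $L=\lceil\kappa\rho\epsilon_k\rceil$.
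2. If $\epsilon_k<1/\rho$, or the routine would end after round $B_{\min}$, stop exploring. Play one member of $\mathcal P_k$ for the remaining rounds, subject to the safety rule.
3. Otherwise run the routine on $\mathcal P_k$ and set
$$\mathcal P_{k+1}=\Big\{\pi\in\mathcal P_k:\widehat\Phi(\pi)\ge\max_{\mathcal P_k}\widehat\Phi-\epsilon_k/4\Big\}.$$

### 4.2 Regret and Resource Guarantees

**Theorem 1 (Regret and resource control).** Under Assumption 1, run Algorithm 1 with $\rho\ge\max\{1,\sqrt{T/s}\}$. On every instance of level $\Gamma$, and for every $\epsilon\in(0,1]$ with $\Psi_\Gamma(\epsilon)\le\rho$,
$$\operatorname{Reg}(T)\lesssim s\rho+\epsilon T.$$
In particular, the clean regret is $\lesssim s\rho$. On every realization, the recorded budgets hold and the clean violation is at most $\Gamma$.

**Proof overview.** Each epoch with $\epsilon_k\ge\epsilon$ is accurate and costs $\lesssim s\rho$. The adversary may mislead later epochs. Their candidate policies, however, have already been certified to accuracy $\epsilon$, because the sets are nested. Appendix B gives the details.

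## 5. Lower Bounds and Optimal Rates

### 5.1 The Cost of Robustness

Fix $K=2$, $m=1$, $B_1=T/4$, $R=\sqrt d$ and $2\le s\le d$. This value of $R$ allows means of order one for isotropic unit-norm contexts. For an admissible learner, let $\mathfrak R(\Gamma)$ be its supremum regret over instances of level $\Gamma$.

**Theorem 2 (Lower bounds).** There is a universal $T_0$ such that the following hold for $T\ge T_0$, $\Gamma\ge1$ and every admissible learner.

1. For each $\epsilon\in[2/T,1]$,
$$\mathfrak R(0)\le\frac{\Psi_\Gamma(\epsilon)}{\log^4T}\quad\Longrightarrow\quad\mathfrak R(\Gamma)\ge\frac{\epsilon T}{\log^4T}.$$
2. With no condition on the clean regret,
$$\mathfrak R(\Gamma)\ge\frac{\min\{\sqrt{sdT},\ \Gamma^{1/2}s^{1/4}T^{3/4},\ T\}}{\log^4T}.$$

Only consumption reports are corrupted in the hard instances.

**Proof overview.** A learner can try to overflow the hidden ledger error by correlating its actions with the features. The first attack prevents this by reporting the predictable part of consumption. The remainder is a martingale, which can be released slowly. Each observation then becomes a noisy linear measurement of small energy. The second attack exploits the fact that steering many feature sums at once moves each of them slowly. Appendix C contains both proofs.

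### 5.2 Concrete Rates

Write
$$\mathfrak m(u)=\min\Big\{u,\ \Gamma^{1/2}u^{3/4},\ \sqrt{du}+\min\{d\Gamma,(d\Gamma^2u)^{1/3}\}\Big\}.$$

**Corollary 1 (Known level).** In the setting of Theorem 2,
$$\mathfrak m(T)\lesssim\inf_{\rm learners}\mathfrak R(\Gamma)\lesssim s\,\mathfrak m(T/s).$$
The two sides agree for fixed $s$. If $\Gamma\le(dT/s)^{1/4}$, then for every $2\le s\le d$ the minimax regret is
$$\widetilde\Theta\big(\min\{\sqrt{sdT},\ \Gamma^{1/2}s^{1/4}T^{3/4},\ T\}\big).$$

*Proof.* Put $u=T/s$. The upper bound is trivial if $\mathfrak m(u)=u$. Otherwise, substituting $\epsilon=\mathfrak m(u)/u$ into (1) gives $\Psi_\Gamma(\epsilon)\le2\mathfrak m(u)$. Apply Theorem 1 with $\rho=2\mathfrak m(u)$.

For the lower bound, $\epsilon=\mathfrak m(T)/(2T)$ satisfies $\Psi_\Gamma(\epsilon)\ge\epsilon T$. Apply Theorem 2(1) together with $\mathfrak R(\Gamma)\ge\mathfrak R(0)$.

Finally, $\Gamma^4\le du$ implies $(d\Gamma^2u)^{1/3}\le\sqrt{du}$, so Theorem 2(2) matches the upper bound. ∎

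**Corollary 2 (Unknown level).** In the same setting, fix $s$ and let $\sqrt T\le\rho\le T$. Define
$$\epsilon_\Gamma(\rho)=\inf\big(\{1\}\cup\{\epsilon\in(0,1]:\Psi_\Gamma(\epsilon)\le\rho\}\big).$$
Algorithm 1 has $\mathfrak R(0)\lesssim\rho$ and $\mathfrak R(\Gamma)\lesssim\rho+T\epsilon_\Gamma(\rho)$ for all $\Gamma$ simultaneously. Conversely, every admissible learner with $\mathfrak R(0)\le\rho/\log^4T$ has
$$\mathfrak R(\Gamma)\ge\frac{T\epsilon_\Gamma(\rho)-2}{\log^4T}\qquad\text{for all }\Gamma\ge1.$$

*Proof.* Use Theorem 1 for $\epsilon>\epsilon_\Gamma(\rho)$, or the trivial bound $T$ if $\epsilon_\Gamma(\rho)=1$. Use Theorem 2(1) for $2/T\le\epsilon<\epsilon_\Gamma(\rho)$. ∎

For example, take $\Gamma=1$ and $d\le T^{1/3}$. A learner prepared for ledger error pays $\sqrt{dT}$. A learner that insists on the clean rate $\sqrt T$ pays $d\sqrt T$.

## 6. Conclusion and Limitations

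An accurate ledger protects the budget up to an additive $\Gamma$, but it does not preserve the statistical benefit of sparsity. The learner must accept either polynomial dependence on $d$ or a worse exponent in $T$, and it pays more if $\Gamma$ is unknown.

The dependence on growing $s$ is matched only for a known level $\Gamma\le(dT/s)^{1/4}$. We have not optimized the dependence on $K$, $m$ or $Z$. The lower bounds take $R=\sqrt d$, and the second attack uses rare context types, so stronger norm or design assumptions may permit better rates. Finally, Algorithm 1 searches classes of size $\exp(\widetilde O(s))$, and attaining these rates in polynomial time remains open.

## Appendix A. Proofs of the Estimation Guarantees

### A.1 The Context Sample

With probability $1-O(T^{-4})$, for all $f\in\mathcal C$, all channels $i$ and all $\pi\in\mathcal P$, with $e=f-f_i^\circ$,
$$|f^{\rm emp}(\pi)-f(\pi)|\le\sqrt{H/n},\qquad (e^2)^{\rm emp}(\pi)\le2\,(e^2)(\pi)+H/n.\tag{3}$$
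For $\pi\in\Pi$, the first bound is Hoeffding's inequality with a union bound. The second follows in the same way from $\mathbb E\exp X\le\exp(2\mathbb EX)$ for $X\in[0,1]$. Both extend to mixtures by linearity.

Consequently, up to an additive $\sqrt{H/n}+1/T$, it suffices to bound $|e^{\rm emp}(\pi)|$ for $e=\widehat f_i-f_i^\circ$ and $\pi\in\mathcal Q$.

### A.2 Proof of Proposition 1

Fix $i$ and $f$, and let $v=(e^2)(\bar\pi)\le1$. For one block, put $G=\sum_te(x_t,a_t)$ and $\bar c=2\Gamma+L/T$. By (2),
$$\operatorname{Res}(f)^2-\operatorname{Res}(f_i^\circ)^2\ge G^2/2-2G\zeta-2\bar c^{\,2}.$$
The policy is fixed within the block, so later contexts and actions are independent of earlier noises. Conditional on all contexts and actions in the block, the noises therefore remain martingale differences, each in an interval of length one. Hoeffding's lemma gives, conditionally on the past,
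$$\mathbb E\exp\Big(-\frac{\operatorname{Res}(f)^2-\operatorname{Res}(f_i^\circ)^2}{2L}\Big)\le\exp(\bar c^{\,2}/L)\,\mathbb E\exp(-U),\qquad U=\frac{G^2}{8L}.$$

The summands of $G$ are i.i.d. in $[-1,1]$. Let their mean be $\mu$ and their variance $w$. Then $\mathbb EG^2=Lw+L^2\mu^2\ge Lv$, and
$$\mathbb EG^4\le8(L^4\mu^4+3L^2w^2+4Lw)\le24(\mathbb EG^2)^2+32\,\mathbb EG^2.$$
Thus $u:=\mathbb EU\ge v/8$ and $\mathbb EU^2\le24u^2+4u$. For $v>0$, Cauchy–Schwarz yields
$$1-\mathbb E\exp(-U)\ge\mathbb E\frac U{1+U}\ge\frac{u^2}{u+\mathbb EU^2}\ge\frac u{5+24u}\ge\frac v{64}.$$

Multiply over blocks and apply Markov's inequality. The probability that $f$ fits at least as well as $f_i^\circ$ is at most $\exp(J\bar c^{\,2}/L-Jv/64)$. A union bound and $JL\le T$ show that every fitted function has $v\le C(H/J+\Gamma^2/L)$, except with probability $T^{-4}$.

First-order optimality of $\bar\pi$ gives $n^{-1}\sum_{t,a}\pi(a\mid x_t)/\bar\pi(a\mid x_t)\le K_0$ for $\pi\in\mathcal Q$, with $0/0=0$. By Cauchy–Schwarz and $\pi^2\le\pi$,
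$$e^{\rm emp}(\pi)^2\le K_0\,(e^2)^{\rm emp}(\bar\pi).$$
Now apply (3). ∎

### A.3 Proof of Proposition 2

**Validity of the schedule.** Put $\mu=M^{-1}\sum_q\pi_q\le2\bar\pi$. Since $\sigma^2\le M^{-1}\sum_q\pi_q^2+\bar\pi^2$,
$$\sigma^2\le\mu+\bar\pi^2\le3\bar\pi,\qquad\sigma^2\le M\mu^2+\bar\pi^2\le5M\bar\pi^2.$$
Together with $\bar\pi\ge\epsilon/(2K_0)$, these give $\sigma^2\le W\bar\pi^2$. Every layer is therefore at most $l_*$.

On a layer $l\ge1$, minimality gives $4^{l-1}\bar\pi^2<\sigma^2\le3\bar\pi$. Hence $4^l\bar\pi\le12$, which also holds on layer zero. Moreover, $2^l|z_{l,j}|\le A4^l\bar\pi\mathbf 1_l$.

It follows that $\pi^\pm_{l,j}$ adds between $0$ and $24A\eta=K_0^{-2}$ to each action other than $a_0$. The total is at most $1/K_0\le\bar\pi(a_0\mid x)$, so $\pi^\pm_{l,j}$ is a policy. So is $\pi^{\rm c}_l$, because $\eta A\le1$. Finally,
$$4^{-l}L\,(\pi^+_{l,j}+\pi^-_{l,j}-2\bar\pi)+2L\,(\pi_l^{\rm c}-\bar\pi)=0,$$
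so the time average is $\bar\pi$. The routine uses at most $JL(4l_*+6)\lesssim sL$ rounds.

**Accuracy on the probes.** For $e=f-f_i^\circ$, define an array by $E_{-1,j}=e(\bar\pi)$ and $E_{l,j}=e([z_{l,j}])$. Use the norm $\|E\|^2=J^{-1}\sum_{l,j}E_{l,j}^2$. By (2),
$$Y_{l,j}(f)=-E_{l,j}+N_{l,j}+b_{l,j},\qquad|b_{l,j}|\le\frac C\eta\Big(\frac{\sqrt W\,\Gamma}L+\frac1T\Big).$$
For $l\ge0$, $N_{l,j}$ is $2^l/(2\eta L)$ times a sum of $2\cdot4^{-l}L$ martingale differences bounded by three. For $l=-1$, it is an average of $L$ such differences. In both cases,
$$\mathbb E\big[\exp(c\eta^2LN_{l,j}^2)\mid\text{past}\big]\le2.$$
Multiply over $(l,j)$ and take a union bound over $(i,f)$. Since $J\ge H$ and $L\le T$, with probability $1-T^{-4}$ we have, for every $(i,f)$,
$$\|Y(f)+E\|\lesssim\beta:=L^{-1/2}+\sqrt W\,\Gamma/L.$$
The array $E$ vanishes for $f=f_i^\circ$. By minimality and the triangle inequality, the fitted function has $\|E\|\lesssim\beta$.

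**From probes to design policies.** Let $\nu_{l,q}=[(\pi_q-\bar\pi)\mathbf 1_l]$, so that $\pi_q=\bar\pi+\sum_l\nu_{l,q}$. Without clipping, $E_{l,j}$ would equal
$$X_{l,j}=M^{-1/2}\sum_qg_{j,q}\,e(\nu_{l,q}).$$
For fixed $f$, this is a Rademacher sum with variance $v_l=M^{-1}\sum_qe(\nu_{l,q})^2$. Paley–Zygmund gives $\mathbb P(X_{l,j}^2\ge v_l/2)\ge1/12$. By Chernoff's bound,
$$J^{-1}\sum_jX_{l,j}^2\ge v_l/48$$
except with probability $\exp(-J/96)=\exp(-2H)$. We take a union bound over $(i,f,l)$.

At each $(x,a)$, the quantity being clipped is sub-Gaussian with parameter $\sigma\le1$. The expected amount removed is thus at most $2\exp(-A^2/2)$. Hence $\sup_{l,\,|e|\le1}|E_{l,j}-X_{l,j}|$ has expectation at most $4K_0\exp(-A^2/2)$. By Markov's inequality, it is at most $1/T$ for all $j$, except with probability $T^{-4}$.

For the fitted function, we conclude that
$$\frac1M\sum_qe(\pi_q)^2\le(l_*+2)\Big(e(\bar\pi)^2+\sum_lv_l\Big)\lesssim\beta^2.\tag{4}$$

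**From design policies to $\mathcal Q$.** Work on the span of $\phi(\mathcal Q)$. Put $\Sigma=\sum_q\phi(\pi_q)\phi(\pi_q)^\top$, and for $\pi\in\mathcal Q$ let $\chi=\phi(\pi)^\top\Sigma^{-1}\phi(\pi)$.

Adding $\phi(\pi)$ to the design multiplies the determinant by $1+\chi$. The leverages of the resulting $M+1$ vectors sum to at most $Kd$, so removing the vector of least leverage multiplies the determinant by at least $1/2$. Maximality forces $\chi\le1$. Therefore
$$\langle\vartheta,\phi(\pi)\rangle^2\le\sum_q\langle\vartheta,\phi(\pi_q)\rangle^2\qquad\text{for every }\vartheta.$$

Take $\vartheta$ to be the parameter difference of $\widehat f_i$ and $f_i^\circ$. By the range restriction, $e^{\rm emp}(\pi')$ is within $2/T$ of $\langle\vartheta,\phi(\pi')\rangle$ for every $\pi'\in\mathcal P$. By (3), it is also within $2L^{-1/2}$ of $e(\pi')$. Now (4) gives $|e^{\rm emp}(\pi)|\lesssim\sqrt M\,\beta$, as claimed. ∎

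## Appendix B. Proof of Theorem 1

The feasibility claims were shown in Section 2.2. For regret, assume $\rho\le T$, since otherwise the bound is trivial.

**The policy class is rich enough.** We have $\Phi(\pi)=\min_{\lambda\in\Lambda}\mathcal L(\pi,\lambda)$, where
$$h\mathcal L(\pi,\lambda)=f_0^\star(\pi)-Z\sum_i\lambda_i\big(f_i^\star(\pi)-B_i/T\big).$$
After division by $h$, each true score is within $2/T$ of a score defining $\Pi$. For every $\lambda$, comparison with an optimizer of the benchmark gives $\max_{\Pi}\mathcal L(\cdot,\lambda)\ge V/(hT)-4/T$. By the minimax theorem,
$$\Phi^*:=\max_{\mathcal P}\Phi\ge V/(hT)-4/T.\tag{5}$$

**Accurate epochs.** If $\epsilon_k\ge\epsilon$, then $\Psi_\Gamma(\epsilon_k)\le\rho$ by monotonicity. There are two cases.

- If $\epsilon_k<d/\rho$, the second branch of (1) exceeds $\rho$, so $\Gamma^2\le\rho\epsilon_k^3$. Proposition 1 gives $\operatorname{Err}\lesssim\epsilon_k/\sqrt\kappa$.
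- If $\epsilon_k\ge d/\rho$, then $\Gamma\sqrt{d\min\{d,1/\epsilon_k\}}\le\rho$. This is immediate when the second branch is at most $\rho$. Otherwise it follows from $\Gamma^2\le\rho$ and $d/\epsilon_k\le\rho$. Proposition 2 gives the same error bound.

The factors hidden in the two propositions do not depend on $\kappa$. Our choice of $\kappa$ therefore gives $\operatorname{Err}\le\epsilon_k/8$ in all these epochs, except with probability $O(T^{-3})$.

An accurate epoch retains a maximizer of $\Phi$ and leaves only policies with $\Phi^*-\Phi\le\epsilon_k/2$. All the sets are nonempty, convex and nested. By induction,
$$\Phi^*-\Phi(\pi)\le\max\{\epsilon_k,\epsilon\}\qquad\text{for every }k\text{ and }\pi\in\mathcal P_k.$$

**Summing the gaps.** There are $O(\log T)$ epochs. An epoch with $\epsilon_k\ge1/\rho$ has length $n_k\lesssim s\rho/\epsilon_k$. Its average policy is a mixture of members of $\mathcal P_k$ and the uniform policy, with weight at most $\epsilon_k/2$ on the latter. Its gap is therefore at most $\epsilon+2\epsilon_k$.

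At the final index $k$, either $T\epsilon_k<T/\rho\le s\rho$, or $B_{\min}<\sum_{k'\le k}n_{k'}\lesssim s\rho/\epsilon_k$. Both give $T\epsilon_k\lesssim s\rho$.

Let $\tau$ be the last round before the safety rule intervenes, or $T$ if it never does. Let $\pi^{(t)}$ be the policy in round $t$. All epochs are complete by round $\tau$. Concavity and (5) give
$$\sum_{t\le\tau}f_0^\star(\pi^{(t)})\ge\frac{\tau V}T+Z\max_{i\ge1}\Big(\sum_{t\le\tau}f_i^\star(\pi^{(t)})-\frac{\tau B_i}T\Big)_+-G,\qquad G\lesssim s\rho+\epsilon T.\tag{6}$$

**Stopping.** If $\tau<T$, some recorded total exceeds $B_i-1$. Definition 1 and Azuma's inequality then give, outside an event of probability $T^{-4}$,
$$\sum_{t\le\tau}f_i^\star(\pi^{(t)})\ge B_i-1-\Gamma-\sqrt{TH}.$$
Since $ZB_i\ge V$, the right side of (6) is at least $V-G-Z(1+\Gamma+\sqrt{TH})$. The same bound holds when $\tau=T$.

Finally, $\sqrt{TH}\lesssim s\rho$, and $\min\{\Gamma,\Gamma^2\}\le\Psi_\Gamma(\epsilon)\le\rho$ gives $\Gamma\le\rho$. The event $\{t\le\tau\}$ is determined before round $t$, so the expectation of the left side of (6) is the learner's expected reward. Failure events contribute $O(1)$. ∎

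## Appendix C. Proof of Theorem 2

Throughout, $T$ exceeds a sufficiently large universal constant.

### C.1 A Safe Action and a Risky Action

Both actions have reward $1/2$. The safe action consumes $1/2$. The risky action consumes $1/2$ minus a *gain* with conditional mean $v(x)$. The first context coordinate is $d^{-1/2}$, so constants are linear functions.

Let $I_t$ indicate a risky play, and put
$$n=\sum_tI_t,\qquad X=\sum_tI_tv(x_t),\qquad\bar v=\mathbb E\,v(x)_+.$$
Our instances have $\bar v\le1/4$. At any level $\Gamma'$,
$$\operatorname{Reg}(T)\ge T\bar v/2-\mathbb EX-\Gamma'.\tag{7}$$
Indeed, playing the cheaper action with probability $(1/4)/(1/2-\bar v)\in[1/2,1]$ shows that $V\ge T/4+T\bar v/2$. The learner's expected reward equals its expected clean consumption plus $\mathbb EX$, and that consumption is at most $T/4+\Gamma'$.

In particular, on a clean instance with $v\equiv-g<0$,
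$$\mathbb En\le\mathfrak R(0)/g.\tag{8}$$

### C.2 Reporting the Policy Mean

**Lemma 1.** Let $1\le r\le s-1$ and $0<\Delta\le\log^{-2}T$. Take either $\bar n=T$, or $r=1$ and $\bar n=16\mathfrak R(0)/\Delta+2$. If
$$\frac{\bar n}r\Big(\frac{\Delta^2}d+\frac{\Delta^4}{\Gamma^2}\Big)\le\frac c{\log^3T}\tag{9}$$
for a sufficiently small $c$, then $\mathfrak R(\Gamma)\ge\Delta T/100$.

*Proof.* We define an idealized process, turn it into a valid instance, and then bound the information it reveals.

**Idealized process.** Contexts are $(1,\xi_t)/\sqrt d$, with $\xi_t$ uniform on $\{\pm1\}^{d-1}$. For $\|\theta\|_2\le\Delta$, the clean gain is
$$\langle\theta,\xi_t\rangle-\Delta/16+\omega_t,\qquad \omega_t\sim N(0,\sigma_\omega^2)\text{ i.i.d.},\quad\sigma_\omega^2=\frac1{256\log T}.$$
Extend the learner to real-valued reports by clipping them. Let $\mathcal H_{t-1}$ be its history, and define
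$$p_t=\mathbb P(I_t=1\mid\mathcal H_{t-1}),\qquad u_t=\mathbb E[\xi_t\mid\mathcal H_{t-1},I_t=1],$$
with $u_t=0$ if $p_t=0$. Jensen's inequality gives $\exp(\|u_t\|^2)\le p_t^{-1}\exp(\|u_t\|^2/2)$, so
$$\|u_t\|^2\le2\log(1/p_t).\tag{10}$$

Set $\alpha=C_1\Delta^2\log^2T/\Gamma^2\le1$ for a large constant $C_1$. Starting from $D_0=0$, put
$$w_t=u_t+\alpha D_{t-1},\qquad D_t=D_{t-1}+I_t(\xi_t-w_t).$$
The reported gain is $\langle\theta,w_t\rangle-\Delta/16+\omega_t$. The ledger error is then $\langle\theta,D_t\rangle$. Note that $w_t$ is a function of $\mathcal H_{t-1}$ that does not involve $\theta$.

**The ledger stays accurate.** With probability at least $1-1/T$, every risky play has $p_t\ge T^{-2}$. Conditional on the history and such a play, $\xi_t$ has density at most $T^2$ relative to the uniform law. Under the uniform law, $\mathbb E\exp(\langle\theta,\xi\rangle^2/(4\Delta^2))\le\sqrt2$. Under the conditional law, Jensen's inequality therefore gives
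$$\mathbb E\exp\Big(\frac{\langle\theta,\xi_t\rangle^2}{16\Delta^2\log T}\Big)\le2.$$

Index the variables $\langle\theta,\xi_t-u_t\rangle$ by risky plays, setting them to zero when $p_t<T^{-2}$ or no further play occurs. They form sub-Gaussian martingale differences with variance proxy $C\Delta^2\log T$. On the event above, the ledger error after each play is their sum with weights $1,1-\alpha,(1-\alpha)^2,\dots$, counted backward. Hence, with probability $1-O(1/T)$,
$$\max_t|\langle\theta,D_t\rangle|\le C\Delta\log T\,\min\{\alpha^{-1/2},\sqrt T\}\le\Gamma':=\min\{\Gamma,\Delta T/200\}.$$
On the same event, (10) gives $|\langle\theta,w_t\rangle|\le C\Delta\log T\le1/8$ at every risky play.

**A valid instance.** Make three changes.

1. Replace $\xi_t$ by zero when $|\langle\theta,\xi_t\rangle|>1/8$.
2. Replace $\omega_t$ by zero when $|\omega_t|>1/8$.
3. Offer the clean outcome whenever the prescribed report would leave $[0,1]$ or push the ledger error beyond $\Gamma'$.

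The adversary still computes $u_t$ under the uniform law. For $r$-sparse $\theta$, this instance satisfies Assumption 1 and has level $\Gamma'$. Its run agrees with the idealized one with probability $1-O(1/T)$. By Cauchy–Schwarz, the changes alter $\mathbb EX$ and $T\bar v$ by $o(\Delta T)$. We now work in the idealized process.

**Measurement energy.** Conditional on the history and a risky play, $\xi_t-u_t$ has mean zero and expected squared norm at most $d$. Thus
$$\mathbb E\big[\|D_t\|^2-\|D_{t-1}\|^2\mid\mathcal H_{t-1}\big]\le p_t\big(d-\alpha\|D_{t-1}\|^2\big).$$
Summing gives $\alpha\,\mathbb E\sum_tI_t\|D_{t-1}\|^2\le d\,\mathbb En$. Also, $p\log(1/p)\le p\log T+1/T$. With (10), for every $\theta$,
$$\mathbb E_\theta\sum_tI_t\|w_t\|^2\le(4\log T+2\alpha d)\,\mathbb E_\theta n+4.\tag{11}$$

**The prior.** Form $r$ disjoint groups of $N=\lfloor(d-1)/r\rfloor$ coordinates, so that $rN\ge d/4$. Independently, each group of $\theta$ is empty with probability $1/2$. Otherwise it has one uniformly chosen entry equal to $\pm\delta$, with a uniform sign and $\delta=\Delta/\sqrt r$.

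For a coordinate $j$ in these groups, let
$$\mathcal E_j=\mathbb E\Big[\sum_tI_tw_{t,j}^2\ \Big|\ \text{the group of }j\text{ is empty}\Big].$$
We claim that $\sum_j\mathcal E_j\le C\bar n(\log T+\alpha d)$. For $\bar n=T$, remove the conditioning at the cost of a factor two and apply (11). For the other choice, the conditioning means $\theta=0$. The valid instance is then clean, and differs from the idealized run with probability at most $2/T$. So (8) gives $\mathbb E_0n\le\bar n$, and (11) applies again.

Let $P_j^\pm$ be the law of $\mathcal H_T$ given $\theta_j=\pm\delta$, and $P_j^0$ its law given that the group is empty. The chain rule and convexity give $\mathrm{KL}(P_j^0\|P_j^\pm)\le\delta^2\mathcal E_j/(2\sigma_\omega^2)$. By Pinsker's and Jensen's inequalities,
$$\frac1{rN}\sum_j\mathrm{TV}(P_j^+,P_j^-)\le\Big(\frac{\delta^2\sum_j\mathcal E_j}{\sigma_\omega^2\,rN}\Big)^{1/2}\le C\sqrt c,$$
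where the last step uses (9).

**Regret.** The posterior mean $\widehat\theta=\mathbb E[\theta\mid\mathcal H_T]$ satisfies
$$|\widehat\theta_j|\le\delta,\qquad\mathbb E|\widehat\theta_j|=\frac{\delta}{2N}\,\mathrm{TV}(P_j^+,P_j^-).$$
Hence $\mathbb E\|\widehat\theta\|^2\le C\sqrt c\,\Delta^2$. Since $\|p_tu_t\|\le1$ by (10), for small $c$ we have
$$\mathbb EX\le\sum_t\mathbb E\langle\theta,p_tu_t\rangle=\sum_t\mathbb E\langle\widehat\theta,p_tu_t\rangle\le\Delta T/200.$$

On the other hand, $\mathbb E_\xi\langle\theta,\xi\rangle_+\ge\|\theta\|/(2\sqrt3)$ by Khintchine's inequality, and $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2/\Delta=\Delta/2$. The prior mean of $\bar v$ is thus at least $(1/(4\sqrt3)-1/16)\Delta>0.08\Delta$. Averaging (7) over the prior proves the lemma. ∎

### C.3 Hiding a Feature of a Rare Type

**Lemma 2.** Let $\epsilon\in[2/T,1]$ and $\Gamma'=\min\{\Gamma,\epsilon T/256\}$. If
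$$\mathfrak R(0)\le\frac c{\log T}\min\Big\{\Gamma'\sqrt{d\min\{d,1/\epsilon\}},\ \frac{\Gamma'^2}\epsilon\Big\}\tag{12}$$
for a sufficiently small $c$, then $\mathfrak R(\Gamma)\ge\epsilon T/128$.

*Proof.* Set
$$k=\lfloor\min\{d-1,1/\epsilon\}\rfloor,\qquad N=\lfloor(d-1)/k\rfloor,\qquad b=\epsilon k/4.$$
Then $k\ge\frac12\min\{d,1/\epsilon\}$, $kN\ge d/4$ and $b\le1/4$.

Each context has a uniform type $U_t\in[k]$ and independent uniform signs $\xi_t\in\{\pm1\}^N$. Besides its constant coordinate, it contains $\xi_t/\sqrt d$ in the $U_t$th of $k$ groups and zeros elsewhere.

There is no noise. The clean reference instance has gain $-b/2$. Alternative $(u,j)$ has gain $b\,\mathbf 1\{U_t=u\}\xi_{t,j}-b/2$, so $\bar v=\epsilon/16$. Its adversary reports gain $-b/2$ unless this would push the ledger error beyond $\Gamma'$, in which case it reports the truth.

The alternative run agrees with the reference run until $b|S_t^{u,j}|>\Gamma'$, where
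$$S_t^{u,j}=\sum_{\tau\le t}I_\tau\mathbf 1\{U_\tau=u\}\xi_{\tau,j}.$$
Call this event an *overflow*. We bound its probability in the reference run.

With probability at least $1-1/(4T)$, every set $F\subseteq[T]$, of size $\nu$, satisfies
$$\sum_{j\le N}\max_t\Big|\sum_{\tau\in F,\ \tau\le t}\xi_{\tau,j}\Big|\le\sqrt{2\nu N(\nu+N+2)\log(2T)}.$$
Indeed, for each $\nu$ there are at most $T^\nu(2T)^N$ choices of the set, the maximizing times and the signs. Each choice gives a sum of at most $\nu N$ independent signs, so Hoeffding's inequality and a union bound apply.

Apply this bound to the risky rounds of each type. Averaging and using concavity gives
$$\frac1{kN}\sum_{u,j}\max_t|S_t^{u,j}|\le\sqrt{2\log(2T)}\Big(\frac n{k\sqrt N}+\sqrt{\frac{3n}k}\Big).$$
By (8), $\mathbb En\le2\mathfrak R(0)/b$. By Markov's inequality, the overflow probability averaged over $(u,j)$ is at most
$$\frac1{4T}+C\sqrt{\log T}\Big(\frac{\mathfrak R(0)}{\Gamma'\sqrt{kd}}+\frac{\sqrt{\epsilon\,\mathfrak R(0)}}{\Gamma'}\Big)\le\frac1{32}.$$

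Fix an alternative whose overflow probability is at most $1/32$. Without overflow, $X\le\Gamma'$. Always, $X\le\sum_tv(x_t)_+$, and this sum has second moment at most $2(T\bar v)^2$ because $k\le T/2$. By Cauchy–Schwarz, $\mathbb EX\le\Gamma'+T\bar v/4$. Now (7) gives regret at least $\epsilon T/64-2\Gamma'\ge\epsilon T/128$. ∎

### C.4 Assembly

For part 2, apply Lemma 1 with $r=s-1$, $\bar n=T$ and
$$\Delta=\frac{\min\{1,\ \sqrt{sd/T},\ (s\Gamma^2/T)^{1/4}\}}{\log^2T}.$$
The left side of (9) is $O(\log^{-4}T)$, as required.

For part 1, we may assume $\mathfrak R(0)\le\epsilon T/\log^4T$, since $\mathfrak R(\Gamma)\ge\mathfrak R(0)$. Put $k_*=\min\{d,1/\epsilon\}$.

**Case 1: $\Gamma\sqrt{dk_*}\le d/\epsilon$.** Then $\Psi_\Gamma(\epsilon)\le2\min\{\Gamma^2/\epsilon^3,d/\epsilon\}$. Apply Lemma 1 with $r=1$, the second choice of $\bar n$, and $\Delta=\epsilon/\log^2T$. The hypothesis on $\mathfrak R(0)$ again makes the left side of (9) $O(\log^{-4}T)$.

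**Case 2: $\Gamma\sqrt{dk_*}>d/\epsilon$.** Then $\Psi_\Gamma(\epsilon)\le2\Gamma\sqrt{dk_*}$. Moreover, $\Gamma>\sqrt{d/k_*}/\epsilon\ge\epsilon\sqrt{dk_*}$, so $\Gamma^2/\epsilon\ge\Gamma\sqrt{dk_*}$. This verifies (12) when $\Gamma'=\Gamma$. When $\Gamma'=\epsilon T/256$, the minimum in (12) is at least $\epsilon T/256$, so (12) follows from $\mathfrak R(0)\le\epsilon T/\log^4T$. Lemma 2 completes the proof. ∎
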